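\documentclass{article}
\usepackage[square,numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{booktabs}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\osc}{\operatorname{osc}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\title{Sharp dimension bounds for graph embeddings\\ with indefinite kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
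The spectral representation of a latent position graph is known to occupy a low-dimensional set when the positive and negative parts of the kernel are regular. These parts are seldom available unless the kernel is positive-definite. This paper determines how large the dimension can be given the smoothness of the kernel itself. For a $\beta$-H\"older kernel on a $d$-dimensional latent space, with $\beta>d/2$ and any latent distribution, it is at most $\max\{d,4d/(2\beta-d)\}$. This value is attained, and no finite bound exists when $\beta\le d/2$. In particular, a typical Lipschitz graphon has a four-dimensional embedding. A sharp formula involving the decay of the negative eigenvalues interpolates between this bound and the positive-definite one.
\end{abstract}

\section{Introduction}
A graph is often analysed by computing a spectral embedding and passing the resulting point cloud to a method for manifold learning, clustering or regression. How well such methods work depends on the intrinsic dimension of the cloud. The purpose of this paper is to find how large that dimension can be, and how large it typically is, when the graph follows a latent position model \citep{hoff2002} with a kernel of given smoothness.

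The starting point is a theorem of Rubin-Delanchy \citep{rd2020}. Under a latent position model on $\R^d$, each node has a spectral representation in a Hilbert space \citep{tang2013,lei2021}, and the theorem places this vector on a set of Hausdorff dimension at most $d/\alpha$. It assumes that the kernel is trace-class, that the latent distribution is absolutely continuous, and that the positive and negative parts of the kernel, in the operator sense, satisfy a curvature condition with exponent $\alpha$. Whiteley, Gray and Rubin-Delanchy \citep{wgr2021,wgr2022} went on to show that, for a twice differentiable and non-degenerate positive-definite kernel, the set is a $d$-dimensional Riemannian manifold. The indefinite case is left open in \citep{wgr2021}. These results motivate recent work on local embedding and on inference \citep{sansford2026,trosset2026}, and related notions of dimension for positive-definite kernels are studied in \citep{takhanov2026}.

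For a positive-definite kernel, squared distances in the representation are second differences of the kernel, and the representation has half the kernel's smoothness (see e.g.\ \citep[Proposition 9]{janz2026}). However, negative eigenvalues are common in networks, where they reflect connections between dissimilar nodes \citep{hoff2008,grdpg}. Distances are then governed by the operator absolute value of the kernel, which has no pointwise formula, a difficulty also noted in \citep{tangcape2025}. The curvature condition of \citep{rd2020} is a condition on this object, and so is hard to check from the model.

The main contribution of this article is a sharp dimension bound which needs none of the three assumptions above. Suppose that the kernel is $\beta$-H\"older and that its $j$th negative eigenvalue is $O(j^{-\gamma})$, with $\gamma>1$. Then, for every latent distribution, the dimension is at most
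\begin{equation}\label{eq:dstar}
d^*(\beta,\gamma):=\max\left\{d,\ \frac{d}{\beta}\left(2+\frac{1}{\gamma-1}\right)\right\}.
\end{equation}
Positive-definite kernels correspond to $\gamma=\infty$, so the term $1/(\gamma-1)$ measures the cost of indefiniteness. Smoothness alone always provides $\gamma=\beta/d+1/2$. Hence, for $\beta>d/2$, no spectral hypothesis is needed to obtain the bound
\begin{equation}\label{eq:dbeta}
d^*(\beta):=\max\left\{d,\ \frac{4d}{2\beta-d}\right\}.
\end{equation}

The bound \eqref{eq:dstar} is attained for all $d$, $\beta$ and $\gamma\ge\beta/d+1/2$, and for $\beta\le d/2$ the dimension can be infinite even if the kernel is trace-class. Moreover, \eqref{eq:dbeta} is the typical value: with uniform latent positions, an arbitrarily small random perturbation of a $\beta$-H\"older kernel attains it almost surely. For graphons, the bound $2/\beta$ is announced in \citep{rd2020} and proved there in the positive-definite case. It does not extend to the general case, where the answer for $1/2<\beta\le1$ is $4/(2\beta-1)$.

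Because the upper bound is uniform in the latent distribution, it can be applied to the empirical distribution of the nodes. This gives a covering bound for the embedding of the observed graph, without conditions on rank or eigengaps. The manifold theorem of \citep{wgr2021} is also extended to indefinite kernels of smoothness exceeding $2+d/2$, a threshold which cannot be lowered.

Several classical ideas are used. The eigenvalue rate $j^{-\beta/d-1/2}$, and its derivation by piecewise polynomial approximation, are well known \citep{hille1931,birman1977}, and the use of traces to exploit positivity is as in \citep{reade1983}. The covering argument alternates polynomial approximation with subdivision, in the spirit of Yomdin \citep{yomdin1987}, and counts cells by Warren's theorem \citep{warren1968}. The extremal kernels adapt the Rudin--Shapiro and random Fourier series which show that Bernstein's theorem on absolute convergence is sharp \citep{rudin1959,salem1954,katznelson2004}. The meaning given to `typical' is modelled on prevalence \citep{hunt1992}.

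Section~\ref{sec:prelim} sets up the model and gives an example explaining why signs matter. Section~\ref{sec:main} contains the main theorem and the matching lower bounds. The observed embedding is treated in Section~\ref{sec:sample}, and Section~\ref{sec:applications} draws consequences for manifold and dimension estimation. Proofs and auxiliary results are in the Supplementary Material.

\section{Definitions and examples}\label{sec:prelim}
Throughout, $\cZ=[0,1]^d$, with distances measured in the maximum norm $|\cdot|$, and $\mu$ is a Borel probability measure on $\cZ$, possibly singular or atomic. The norm of $\ell^2$ is written $\|\cdot\|$, and the $L^2(\mu)$ norm of a scalar or $\ell^2$-valued function is written $\|\cdot\|_\mu$.

\begin{definition}[Latent position model]
Let $f:\cZ\times\cZ\to[0,1]$ be a symmetric Borel function, the kernel, and let $\rho\in(0,1]$. Draw $Z_1,\ldots,Z_n$ independently from $\mu$. Given these positions, the adjacency matrix $\mathbf A$ is symmetric, has zero diagonal, and has independent entries
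\[\mathbf A_{ij}\sim\text{Bernoulli}\{\rho f(Z_i,Z_j)\},\qquad i<j.\]
The kernel is called a graphon when $d=1$ and $\mu$ is uniform.
\end{definition}

\begin{definition}[Adjacency spectral embedding]
Let $\hat\lambda_1,\ldots,\hat\lambda_{\hat D}$ be the $\hat D$ eigenvalues of $\mathbf A$ of greatest magnitude, with orthonormal eigenvectors $\hat u_1,\ldots,\hat u_{\hat D}$. Node $i$ is embedded as $\hat X_i=(|\hat\lambda_l|^{1/2}\hat u_{l,i})_{l\le\hat D}$.
\end{definition}

The population counterpart is built from the self-adjoint Hilbert--Schmidt operator
\[Ag(x)=\int f(x,y)g(y)\,d\mu(y),\qquad g\in L^2(\mu).\]
Let $\lambda_1,\lambda_2,\ldots$ be its non-zero eigenvalues, in decreasing order of magnitude, with orthonormal eigenfunctions $u_1,u_2,\ldots$. If $A$ is trace-class, meaning $\sum_j|\lambda_j|<\infty$, then
\[\phi(x):=\big(|\lambda_j|^{1/2}u_j(x)\big)_j\]
belongs to $\ell^2$ for $\mu$-almost every $x$, and $f(x,y)=[\phi(x),\phi(y)]$ almost everywhere, where $[v,w]:=\sum_j\sgn(\lambda_j)v_jw_j$. The \emph{spectral representation} of a node is $X=\phi(Z)$, where $Z\sim\mu$. In \citep{rd2020} the operator is formed with Lebesgue measure on the latent space. For a latent space contained in the cube, that map is isometric to the one obtained here by taking $\mu$ uniform on that space.

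Write $\dim(\cM)$ for the Hausdorff dimension of a set, and $\dim(X)$ for the least Hausdorff dimension of a Borel set containing $X$ with probability one. The upper Minkowski dimension of $\cM$ is $\limsup_{\epsilon\to0}\log N(\epsilon)/\log(1/\epsilon)$, where $N(\epsilon)$ is the number of sets of diameter at most $\epsilon$ needed to cover $\cM$. It is never smaller than $\dim(\cM)$.

To see the effect of signs, let $\mu$ be uniform. For non-zero $\xi\in\{0,1,2,\ldots\}^d$ put $c_\xi(x)=\sqrt2\cos(2\pi\xi^\top x)$ and $s_\xi(x)=\sqrt2\sin(2\pi\xi^\top x)$. Given absolutely summable coefficients $\lambda_\xi$, the kernel
\begin{equation}\label{eq:fourier}
f(x,y)=\frac12+\sum_\xi 2\lambda_\xi\cos\{2\pi\xi^\top(x-y)\}
\end{equation}
has orthonormal eigenfunctions $1,c_\xi,s_\xi$, with eigenvalues $1/2,\lambda_\xi,\lambda_\xi$. Therefore
\begin{equation}\label{eq:fourierdist}
\|\phi(x)-\phi(y)\|^2=8\sum_\xi|\lambda_\xi|\sin^2\{\pi\xi^\top(x-y)\}.
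\end{equation}
The signs of the coefficients have no effect on \eqref{eq:fourierdist}, but they can make $r$ terms of equal size in \eqref{eq:fourier} add up to only about $\sqrt r$ times that size. There are about $h^{-d}$ frequencies with wavelength of order $h$, so cancellation can make the kernel smoother by $d/2$ derivatives while the geometry of the embedding stays the same. The next section shows that no kernel or latent distribution does worse.

\section{Dimension of the spectral representation}\label{sec:main}
For $\beta>0$ and $b=\lceil\beta\rceil-1$, let $\|g\|_{C^\beta}$ be the largest of the supremum norms of the partial derivatives of $g$ of orders $0,\ldots,b$ and the $(\beta-b)$-H\"older constants of those of order $b$.

\begin{assumption}\label{as:holder}
There are $\beta,B>0$ such that $\|f(\cdot,y)\|_{C^\beta}\le B$ for all $y\in\cZ$.
\end{assumption}
This is the usual smoothness condition in graphon estimation \citep{gao2015}, imposed on one argument at a time. The case $\beta=1$ is Lipschitz continuity.

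\begin{assumption}\label{as:decay}
There are $\gamma>1$ and $B'>0$ such that the magnitudes $\nu_1\ge\nu_2\ge\cdots$ of the negative eigenvalues of $A$ satisfy $\nu_j\le B'j^{-\gamma}$, or such that the same is true of the positive eigenvalues.
\end{assumption}
Only one side of the spectrum is constrained, and nothing is asked of the eigenfunctions. A positive-definite kernel satisfies the assumption for every $\gamma$. \emph{If Assumption~\ref{as:holder} holds with $\beta>d/2$, then Assumption~\ref{as:decay} is automatic}, with $\gamma=\beta/d+1/2$ (Lemma~\ref{lem:spectral}, Supplementary Material).

\begin{theorem}\label{thm:main}
Let $\mu$ be arbitrary. Under Assumptions~\ref{as:holder} and~\ref{as:decay}, the operator $A$ is trace-class and, for every $\eta>0$, there is a compact subset of $\ell^2$ of upper Minkowski dimension at most $d^*(\beta,\gamma)$ which contains $X$ with probability at least $1-\eta$. In particular,
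\[\dim(X)\le\max\left\{d,\ \frac d\beta\left(2+\frac1{\gamma-1}\right)\right\}.\]
Under Assumption~\ref{as:holder} alone, with $\beta>d/2$, the same conclusions hold with the bound $d^*(\beta)=\max\{d,4d/(2\beta-d)\}$.
\end{theorem}

The proof goes through a general criterion, in which no continuity of $\phi$ is required. An \emph{$h$-partition} is a finite partition $\cQ$ of $\cZ$ into Borel cells of diameter at most $h$. For a fixed integer $k\ge1$, let $\Pi_\cQ$ be the orthogonal projection in $L^2(\mu)$ onto the functions which, on each cell, are polynomials of degree at most $k$. It acts on $\ell^2$-valued functions coordinatewise.

\begin{theorem}\label{thm:criterion}
Let $\mu$ be arbitrary and let $\psi:\cZ\to\ell^2$ be a Borel map with $\|\psi\|_\mu<\infty$. Suppose there are $k\ge1$, $c>0$ and $\alpha\in(0,1]$ such that
\begin{equation}\label{eq:criterion}
\|\psi-\Pi_\cQ\psi\|_\mu\le ch^\alpha\quad\text{for every $h\in(0,1]$ and every $h$-partition $\cQ$.}
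\end{equation}
Then, for every $\eta>0$, some compact set of upper Minkowski dimension at most $d/\alpha$ contains $\psi(Z)$ with probability at least $1-\eta$. In particular, $\dim\{\psi(Z)\}\le d/\alpha$.
\end{theorem}

The theorem of \citep{rd2020} is a special case. Its curvature condition says that the representation map is $\alpha$-H\"older, and \eqref{eq:criterion} then follows by approximating that map by a constant on each cell. (An unbounded latent space is treated one unit cube at a time.) Theorem~\ref{thm:main} is proved by establishing \eqref{eq:criterion} for $\psi=\phi$, with $\alpha=\min(1,\alpha_0)$ and
\begin{equation}\label{eq:alpha}
\alpha_0:=\frac{\beta(\gamma-1)}{2\gamma-1},
\end{equation}
so that $d/\alpha=d^*(\beta,\gamma)$. When $\gamma=\beta/d+1/2$, this exponent is $\alpha_0=(2\beta-d)/4$.

Polynomials are needed to benefit from smoothness beyond $\beta=1$. They bring a difficulty, since for general $\mu$ a polynomial can be small in $L^2(\mu)$ on a cube and still have a large gradient. For this reason the proof of Theorem~\ref{thm:criterion} replaces dyadic cubes by cells adapted to $\mu$ and $\psi$.

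The next result shows that Theorem~\ref{thm:main} is sharp throughout its range. Values of $\gamma$ below $\beta/d+1/2$ need not be considered, as they are implied by smoothness. Set $d^*(\beta,1)=\infty$.

\begin{theorem}\label{thm:sharp}
Let $\mu$ be uniform, $\beta>0$ and $\gamma\ge\max(1,\beta/d+1/2)$. There is a trace-class kernel satisfying Assumption~\ref{as:holder}, with $|\lambda_j|=O(j^{-\gamma})$, such that every Borel set containing $X$ with positive probability has Hausdorff dimension at least $d^*(\beta,\gamma)$. In particular, if $\beta\le d/2$, there is a trace-class $\beta$-H\"older kernel with $\dim(X)=\infty$.
\end{theorem}

Extremal kernels are not rare. For $\beta>d/2$, define the random function
\begin{equation}\label{eq:G}
G(x,y)=\sum_{m\ge1}m^{-2}2^{-m(\beta+d/2)}\sum_{\xi\in\Lambda_m}2\theta_\xi\cos\{2\pi\xi^\top(x-y)\},
\end{equation}
where $\Lambda_m=\{2^m,\ldots,2^{m+1}-1\}^d$ and the $\theta_\xi$ are independent and uniform on $[-1,1]$. The series converges absolutely, and $|G|<4$.

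\begin{theorem}\label{thm:generic}
Let $\mu$ be uniform, $\beta>d/2$ and $\tau>0$. Let $f_0$ be any kernel satisfying Assumption~\ref{as:holder}, with values in $[4\tau,1-4\tau]$. With probability one, the kernel $f=f_0+\tau G$ satisfies Assumption~\ref{as:holder} with the same $\beta$, and
\[\dim(X)=\max\left\{d,\ \frac{4d}{2\beta-d}\right\}.\]
Moreover, no Borel set of smaller Hausdorff dimension contains $X$ with positive probability.
\end{theorem}

\begin{example}[H\"older graphon]
For $d=1$, the bound for positive-definite graphons and the sharp bound for all trace-class graphons compare as follows.
\begin{center}
\begin{tabular}{lccccc}
\toprule
Smoothness $\beta$ & $\le1/2$ & $3/4$ & $1$ & $2$ & $\ge5/2$\\
\midrule
Positive-definite & $2/\beta$ & $8/3$ & $2$ & $1$ & $1$\\
General & $\infty$ & $8$ & $4$ & $4/3$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
Thus \emph{every Lipschitz graphon has a spectral representation of dimension at most four, and for a typical one the dimension is exactly four}.
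\end{example}

\begin{example}[Smooth indefinite kernels]
The sociability kernel $1-\exp(-2xy)$ used in the simulations of \citep{rd2020}, and the eigenmodel $\Phi(a+x^\top\boldsymbol\Lambda y)$ of \citep{hoff2008}, are infinitely differentiable but in general indefinite. Theorem~\ref{thm:main} gives $\dim(X)\le d$ for every latent distribution on $\cZ$, without any spectral computation. The same is true of every kernel with $\beta\ge2+d/2$.
\end{example}

\begin{example}[Distance model]\label{ex:distance}
The original model of \citep{hoff2002} has $f(x,y)=\text{logistic}(a-b\|x-y\|_2)$, where $b>0$ sets the scale of the latent space. This kernel is Lipschitz and no smoother, so that $\beta\le d/2$ once $d\ge2$. It can also be indefinite: when $a=3b/4\to\infty$, its matrix on three collinear points with spacing $1/2$ has determinant tending to $-1$. However, its negative eigenvalues decay faster than any power, and Theorem~\ref{thm:main} gives $\dim(X)\le2d$. For absolutely continuous $\mu$ there is equality (Lemma~\ref{lem:distance}, Supplementary Material), so that \emph{the distance model doubles the latent dimension}.
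\end{example}

\section{Dimension of the observed embedding}\label{sec:sample}
Statements about $X_i=\phi(Z_i)$ are usually transferred to $\hat X_i$ by a consistency theorem, under finite rank or other conditions on the spectrum \citep{grdpg,lei2021,tangcape2025}. For covering numbers this step can be bypassed, because the points $\hat X_i$ themselves satisfy \eqref{eq:criterion}, up to a noise term, with respect to the empirical distribution of the $Z_i$.

\begin{theorem}\label{thm:sample}
Let Assumption~\ref{as:holder} hold with $\beta>d/2$, and let $s>d^*(\beta)$. There is a constant $C$, depending only on $d,\beta,B,s$, with the following property. Suppose $n\rho\ge\log n$, and condition on any values of $Z_1,\ldots,Z_n$. With probability at least $1-1/n$, for every $\hat D\le(n\rho)^{1/2}$ and $\eta\in(0,1)$ there is a set $V$ of at least $(1-\eta)n$ nodes such that, whenever
\[\hat D^{1/2}(n\rho)^{-1/4}\le\epsilon\le1,\]
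the points $\{\rho^{-1/2}\hat X_i:i\in V\}$ are covered by at most $\epsilon^{-s}$ sets of diameter at most $C\eta^{-1/2}\epsilon$.
\end{theorem}

The embedding dimension affects only the finest scale at which the bound applies, and this scale vanishes if $\hat D=o\{(n\rho)^{1/2}\}$. Since the statement is simultaneous in $\hat D$, that dimension may be chosen from the data.

\section{Applications}\label{sec:applications}
\subsection{Manifold estimation}
Methods such as Isomap rely on topological and differentiable structure, and not only on dimension. The following extends the description in \citep{wgr2021} to indefinite kernels. The eigenfunctions are taken in their continuous versions, $u_j=\lambda_j^{-1}Au_j$.

\begin{theorem}\label{thm:manifold}
Let Assumption~\ref{as:holder} hold with $\beta>d/2$, and suppose $\mu$ is bounded below by a positive multiple of Lebesgue measure on $\cZ$.
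\begin{enumerate}
\item[(a)] The map $\phi$ takes all of $\cZ$ into $\ell^2$, and is of class $C^a$ for every non-integer $0<a\le(2\beta-d)/4$.
\item[(b)] If $x\mapsto f(x,\cdot)$ is injective, then $\phi$ is a homeomorphism onto $\cM=\phi(\cZ)$.
\item[(c)] Suppose in addition that $\beta>2+d/2$, and that $v^\top\nabla_xf(x,\cdot)$ is not the zero function for any $x\in\cZ$ and $v\ne0$. Then $\phi$ is a bi-Lipschitz $C^1$ embedding, and geodesic distance in $\cM$ equals geodesic distance in $\cZ$ under the continuous Riemannian metric $\mathbf H_x=\sum_j|\lambda_j|\nabla u_j(x)\nabla u_j(x)^\top$.
\end{enumerate}
\end{theorem}

The threshold in (c) cannot be lowered. For $\max(1,d/2)<\beta<2+d/2$, consider
\[f(x,y)=\frac14+\frac{x^\top y}{2d}+\frac{G(x,y)}{16}.\]
By periodicity of $G$, we have $f(x,e_i)-f(x,0)=x_i/(2d)$ for each standard basis vector $e_i$, so the non-degeneracy conditions in (b) and (c) hold. Nevertheless $\dim(\cM)>d$ almost surely, by Theorem~\ref{thm:generic}. Two derivatives, which suffice for positive-definite kernels, are therefore insufficient in every dimension.

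\subsection{Dimension estimation}
It is suggested in \citep{rd2020} that hypotheses about the latent dimension might be tested through the intrinsic dimension of the embedding. Theorem~\ref{thm:main} supports this, at the population level, for null hypotheses which include a smoothness assumption: a dimension above $d^*(\beta)$ rules out every $\beta$-H\"older model on $[0,1]^d$, and by Theorem~\ref{thm:sharp} no lower cut-off does. Some such assumption is essential. A four-dimensional representation can come from a smooth kernel with $d=4$, from the distance model with $d=2$, or from a Lipschitz graphon.

\section{Conclusion}
This paper finds the largest possible dimension of a spectral representation, given the smoothness of the kernel and the decay of one side of its spectrum. Without positive-definiteness, smoothness guarantees finite dimension exactly when it exceeds $d/2$, and guarantees dimension at most $d$ exactly when it is at least $2+d/2$. Some questions remain. Differentiability of $\phi$ at the endpoint $\beta=2+d/2$ is not decided here. Theorem~\ref{thm:sample} discards a small proportion of the nodes, and its noise scale is not claimed to be optimal.

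\newpage
\section*{Supplementary material for ``Sharp dimension bounds for graph embeddings with indefinite kernels''}

Write $K=\binom{k+d}{d}$ for the dimension of the space of polynomials of degree at most $k$ on $\R^d$, and $\osc_Sg$ for the diameter of $g(S)$. The complement of an orthogonal projection $\Pi$ is $\Pi^\perp$. Unless fixed in a statement, $c$ and $C$ denote positive constants which may change from line to line.

\subsection*{Upper bounds}

\begin{lemma}\label{lem:split}
For $d,k\ge1$ there is a constant $C_0$ such that, for every integer $L\ge1$, every non-empty Borel set $S\subseteq\cZ$ can be partitioned into at most $C_0L^d$ Borel sets $S'$ satisfying
\[\osc_{S'}p\le L^{-1}\osc_Sp\]
for all polynomials $p$ of degree at most $k$ with coefficients in $\R$ or $\ell^2$. In particular, the diameter of each $S'$ is at most $L^{-1}$ times that of $S$.
\end{lemma}

\begin{proof}
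It is enough to treat real polynomials. The vector case follows by taking inner products with unit vectors, and the last claim by considering the coordinate functions.

The functional $\osc_S$ is a norm on the space of polynomials of degree at most $k$ modulo those constant on $S$. Let $r\le K$ be the dimension of this space; if $r=0$ there is nothing to prove. By Auerbach's lemma, the space has a basis of unit vectors whose coordinate functionals have norm one. After adding constants, we obtain polynomials $p_1,\ldots,p_r$ with $p_i(S)\subseteq[0,1]$ such that every $p$ agrees on $S$ with some $a_0+\sum_{i=1}^ra_ip_i$, where $|a_i|\le\osc_Sp$ for $i\ge1$.

Partition $S$ according to which of the inequalities
\[p_i(x)\ge j/(KL),\qquad 1\le i\le r,\quad 1\le j\le KL,\]
hold. On each part every $p_i$ oscillates by at most $1/(KL)$, so $p$ oscillates by at most $L^{-1}\osc_Sp$.

To count the parts, choose a point in each. For small enough $\delta>0$, the $N=rKL$ polynomials $p_i-j/(KL)+\delta$ are non-zero at all the chosen points, and their sign patterns at these points are distinct. Warren's theorem \citep[Theorem 3]{warren1968} states that $N\ge d$ real polynomials of degree at most $k$ in $d$ variables take at most $(4ekN/d)^d$ sign patterns in $\{-1,1\}^N$. As $d\le N\le K^2L$, we may take $C_0=(4ekK^2/d)^d$.
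\end{proof}

\begin{lemma}\label{lem:cover}
Let $k\ge1$, $c>0$, $\alpha\in(0,1]$, $s>d/\alpha$ and $\sigma\in[0,1]$. Suppose the Borel map $\psi:\cZ\to\ell^2$ satisfies $\|\psi\|_\mu\le c$ and
\[\|\psi-\Pi_\cQ\psi\|_\mu\le c(h^\alpha+\sigma)\]
for every $h\in(0,1]$ and every $h$-partition $\cQ$. Then, for each $\eta\in(0,1)$, there is a Borel set $E$ with $\mu(E)\ge1-\eta$ such that, for all positive $\epsilon\in[\sigma,1]$, the set $\psi(E)$ is covered by at most $\epsilon^{-s}$ sets of diameter at most $C\eta^{-1/2}\epsilon$. The constant $C$ depends only on $d,k,c,\alpha,s$.
\end{lemma}

\begin{proof}
Fix $a\in(d/s,\alpha)$ and an integer $L\ge2$ with $C_0L^d\le L^{as}$. Let $M$ be the largest integer with $L^{-Ma}\ge\sigma$, or $M=\infty$ if $\sigma=0$. Put $t_m=T\eta^{-1/2}L^{-ma}$, where $T$ is chosen below. For integers $0\le m\le M$ we construct decreasing Borel sets $E_m$, each with a partition $\cQ_m$ into at most $L^{mas}$ cells of diameter at most $L^{-m}$.

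Start with the single cell $E_0=\{x:\|\psi(x)\|\le t_0\}$. Given $\cQ_m$ with $m<M$, complete it to an $L^{-m}$-partition of $\cZ$, and let $p_m$ be the corresponding projection of $\psi$. Expanding in orthonormal polynomials on each cell of positive measure, and taking $p_m=0$ on the other cells, we may assume that on every cell $p_m$ is a polynomial with coefficients in $\ell^2$. Set
\[E_{m+1}=\{x\in E_m:\|\psi(x)-p_m(x)\|\le t_m\}.\]
Obtain $\cQ_{m+1}$ by applying Lemma~\ref{lem:split} to each non-empty set $S=Q\cap E_{m+1}$, $Q\in\cQ_m$. The bounds on the number and diameter of the cells are preserved.

For a resulting cell $S'\subseteq S\subseteq Q$,
\[\osc_{S'}\psi\le2t_m+\osc_{S'}p_m\le2t_m+L^{-1}\osc_Sp_m\le2t_m+L^{-1}(\osc_Q\psi+2t_m).\]
Thus $\omega_m:=\max_{Q\in\cQ_m}\osc_Q\psi$ satisfies $\omega_0\le2t_0$ and $\omega_{m+1}\le L^{-1}\omega_m+4t_m$. Since $a<1$, induction gives
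\begin{equation}\label{eq:omega}
\omega_m\le\frac{4t_m}{L^{-a}-L^{-1}}.
\end{equation}

Let $E=\bigcap_mE_m$. By Markov's inequality,
\[1-\mu(E)\le\frac{c^2\eta}{T^2}\Big\{1+2\sum_{0\le m<M}\big(L^{-2m(\alpha-a)}+\sigma^2L^{2ma}\big)\Big\}.\]
By the definition of $M$, we have $\sum_{m<M}\sigma^2L^{2ma}\le\sum_{i\ge1}L^{-2ia}$. The expression in braces is therefore bounded in terms of $L,a,\alpha$, and $T$ can be chosen, depending only on these and $c$, so that $\mu(E)\ge1-\eta$.

Given $\epsilon$, choose $m\ge0$ with $L^{-(m+1)a}<\epsilon\le L^{-ma}$. Then $m\le M$. The sets $\psi(Q)$, $Q\in\cQ_m$, cover $\psi(E)$, there are at most $L^{mas}\le\epsilon^{-s}$ of them, and by \eqref{eq:omega} they have diameter at most $C\eta^{-1/2}\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
Assume $\eta<1$ and increase $c$ so that $\|\psi\|_\mu\le c$. For each $i\ge1$, apply Lemma~\ref{lem:cover} with $\sigma=0$, $s=d/\alpha+1/i$ and $2^{-i}\eta$ in place of $\eta$. The intersection $E$ of the resulting sets has $\mu(E)\ge1-\eta$, and $\psi(E)$ is totally bounded with upper Minkowski dimension at most $d/\alpha$. Its closure is the required compact set. The union of these compact sets along a sequence $\eta\to0$ contains $\psi(Z)$ almost surely and has Hausdorff dimension at most $d/\alpha$.
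\end{proof}

From now on, $k=\lceil\beta\rceil$. Part (a) of the next lemma is classical \citep{birman1977}; its proof is included to make the uniformity in $\mu$ explicit.

\begin{lemma}\label{lem:spectral}
Let $f$ be a real symmetric function satisfying Assumption~\ref{as:holder}, and let $\Pi=\Pi_\cQ$ for an $h$-partition $\cQ$, with $h\in(0,1]$. The following hold with constants depending only on $d,\beta,B$ and, in (b), on $\gamma,B'$.
\begin{enumerate}
\item[(a)] $|\lambda_j|\le Cj^{-\beta/d-1/2}$ for all $j$.
\item[(b)] Let $J$ be a set of indices such that the $i$th largest of $(|\lambda_j|)_{j\in J}$ is at most $B'i^{-\gamma}$ for all $i$, where $\gamma>1$. Then $\sum_{j\in J}|\lambda_j|\,\|\Pi^\perp u_j\|_\mu\le Ch^{2\alpha_0}$, with $\alpha_0$ as in \eqref{eq:alpha}.
\item[(c)] If $\Pi'$ is the projection associated with a finite Borel refinement of $\cQ$, then $|\tr\{(\Pi'-\Pi)A\}|\le Ch^\beta$.
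\end{enumerate}
\end{lemma}

\begin{proof}
Choose a point in each cell. For $x$ in that cell, let $r(x,y)$ be the remainder of the Taylor expansion of $f(\cdot,y)$, of degree $k-1$, about the chosen point. Then $|r|\le Ch^\beta$. If $R$ is the integral operator with kernel $r$, the range of $A-R$ consists of piecewise polynomials, so $\Pi^\perp A=\Pi^\perp R$. Hence
\begin{equation}\label{eq:HS}
\sum_j\lambda_j^2\|\Pi^\perp u_j\|_\mu^2=\|\Pi^\perp A\|_{\rm HS}^2\le\|R\|_{\rm HS}^2\le Ch^{2\beta}.
\end{equation}

(a) Partition $\cZ$ into $m^d$ equal cubes. Then $\Pi A$ has rank at most $N=Km^d$. Since truncating the spectral decomposition gives the best Hilbert--Schmidt approximation of any given rank,
\[N\lambda_{2N}^2\le\sum_{j>N}\lambda_j^2\le\|A-\Pi A\|_{\rm HS}^2\le Cm^{-2\beta}.\]
This proves the claim for $j=2Km^d$. It follows for all $j$ by monotonicity and $|\lambda_1|\le B$.

(b) Apply the Cauchy--Schwarz inequality and \eqref{eq:HS} to the $N$ largest eigenvalues in $J$, and use $\|\Pi^\perp u_j\|_\mu\le1$ for the others. The sum is at most $C(N^{1/2}h^\beta+N^{1-\gamma})$. Take $N=\lceil h^{-2\beta/(2\gamma-1)}\rceil$.

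(c) As $\Pi'-\Pi=\Pi'\Pi^\perp$, the trace equals $\tr(\Pi'R)-\tr(\Pi R)$. The range of $\Pi$ has an orthonormal basis made of at most $K$ functions supported on each cell $Q$. For any such function $p$,
\[|\langle p,Rp\rangle|\le Ch^\beta\Big(\int_Q|p|\,d\mu\Big)^2\le Ch^\beta\mu(Q).\]
Summing gives $|\tr(\Pi R)|\le CKh^\beta$, and the same argument applies to $\Pi'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $J$ index the eigenvalues, negative or positive, to which Assumption~\ref{as:decay} applies. Fix an $h$-partition, with projection $\Pi$. Let $\Pi_m$ correspond to its common refinement with the dyadic partition of side $2^{-m}$. Continuous functions are dense in $L^2(\mu)$, so the finite-rank projections $P_m=\Pi_m-\Pi$ increase strongly to $\Pi^\perp$.

The series $\tr(P_mA)=\sum_j\lambda_j\|P_mu_j\|_\mu^2$ converges absolutely, since $\sum_j\|P_mu_j\|_\mu^2$ is at most the rank of $P_m$. Separating the eigenvalues by sign,
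\[\sum_j|\lambda_j|\,\|P_mu_j\|_\mu^2\le|\tr(P_mA)|+2\sum_{j\in J}|\lambda_j|\,\|P_mu_j\|_\mu^2\le Ch^\beta+Ch^{2\alpha_0}.\]
Here we used Lemma~\ref{lem:spectral}(b,c) and $\|P_mu_j\|_\mu^2\le\|\Pi^\perp u_j\|_\mu$. As $2\alpha_0\le\beta$, monotone convergence gives
\begin{equation}\label{eq:key}
\sum_j|\lambda_j|\,\|\Pi^\perp u_j\|_\mu^2\le Ch^{2\alpha_0}.
\end{equation}
For the partition with one cell we also have $\sum_j|\lambda_j|\,\|\Pi u_j\|_\mu^2\le K|\lambda_1|$, and adding this to \eqref{eq:key} shows that $A$ is trace-class. Thus $\|\phi\|_\mu<\infty$. The left side of \eqref{eq:key} is $\|\phi-\Pi\phi\|_\mu^2$, so Theorem~\ref{thm:criterion} applies with $\alpha=\min(1,\alpha_0)$, for which $d/\alpha=d^*(\beta,\gamma)$. The last statement follows from Lemma~\ref{lem:spectral}(a).
\end{proof}

\subsection*{Lower bounds}
Two standard facts are used repeatedly. First, by Bernstein's inequality, the derivatives of order $i$ of a trigonometric polynomial $T$ with frequencies $|\xi|\le N$ are bounded by $(2\pi N)^i\|T\|_\infty$. Consequently, for $N\ge1$,
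\begin{equation}\label{eq:bernstein}
\|T\|_{C^\beta}\le CN^\beta\|T\|_\infty.
\end{equation}
Second, if $S\subseteq\cZ$ has positive Lebesgue measure and $a>0$, then
\begin{equation}\label{eq:expand}
\|\phi(x)-\phi(y)\|\ge c|x-y|^a\ \text{ for all }x,y\in S\quad\Longrightarrow\quad\dim\{\phi(S)\}\ge d/a.
\end{equation}
Indeed, a cover of $\phi(S)$ by sets of diameters $\delta_i$ pulls back to a cover of $S$ by sets of diameters at most $(\delta_i/c)^{1/a}$.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Put $\kappa=2\beta/\{d(2\gamma-1)\}$, which lies in $(0,1]$ by hypothesis. For $m\ge1$ let
\[q_m=\lceil2^{m\kappa}\rceil\le2^m,\qquad r_m=q_m^d,\qquad N_m=d2^{m+1},\qquad b_m=m^{-2}2^{-m\beta}r_m^{-1/2}.\]
Writing $\asymp$ for equality up to constant factors, we have $r_m^{\gamma-1/2}\asymp2^{m\beta}$. Therefore
\begin{equation}\label{eq:bm}
b_m\asymp m^{-2}r_m^{-\gamma},\qquad b_mr_m\asymp m^{-2}2^{-2m\alpha_0},
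\end{equation}
where $\alpha_0\ge0$ is given by \eqref{eq:alpha}.

The Rudin--Shapiro sequence $\varepsilon_0,\varepsilon_1,\ldots\in\{-1,1\}$ satisfies $|\sum_{j<q}\varepsilon_je^{2\pi\mathrm{i}jt}|\le5q^{1/2}$ for all $q\ge1$ and real $t$ \citep{rudin1959}. For $1\le i\le d$ and $\zeta\in\{0,\ldots,q_m-1\}^d$, give the frequency $\xi=N_me_i+\zeta$ the coefficient
\[\lambda_\xi=\tau b_m\varepsilon_{\zeta_1}\cdots\varepsilon_{\zeta_d},\]
and say that it has level $m$. These frequencies are distinct, because the unique largest coordinate of $\xi$ is the $i$th and lies in $[N_m,2N_m)$. Set all other coefficients to zero and define $f$ by \eqref{eq:fourier}.

For each $i$, the exponential sum over $\zeta$ factorises into $d$ Rudin--Shapiro sums. The terms of level $m$ in \eqref{eq:fourier} therefore add up to a trigonometric polynomial in $x-y$ bounded by $2d5^d\tau b_mr_m^{1/2}=C\tau m^{-2}2^{-m\beta}$. By \eqref{eq:bernstein}, its $C^\beta$ norm is $O(m^{-2})$. So $f$ satisfies Assumption~\ref{as:holder}, and takes values in $[0,1]$ if $\tau>0$ is small enough.

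Level $m$ contributes $2dr_m$ eigenvalues of magnitude $\tau b_m$, and levels up to $m$ contribute $O(r_m)$ eigenvalues in all. By \eqref{eq:bm}, $A$ is trace-class and $|\lambda_j|=O(j^{-\gamma})$.

Let $t=x-y$ with $0<|t|\le1/(12d)$, and choose $i$ with $|t_i|=|t|$. Consider any $m$ with $N_m|t|\le1/3$; this includes $m=1$. For $\xi=N_me_i+\zeta$ we have $|\zeta^\top t|\le N_m|t|/2$, and so $N_m|t|/2\le|\xi^\top t|\le1/2$. Hence $|\sin(\pi\xi^\top t)|\ge N_m|t|$, and \eqref{eq:fourierdist} gives
\[\|\phi(x)-\phi(y)\|^2\ge8\tau b_mr_mN_m^2|t|^2.\]
Use this with $m=1$ and with the largest admissible $m$, for which $N_m|t|>1/6$. By \eqref{eq:bm},
\[\|\phi(x)-\phi(y)\|\ge c\max\left\{|t|,\ \frac{|t|^{\alpha_0}}{\log(1/|t|)}\right\}.\]
If a Borel set $\cM$ contains $X$ with positive probability, then $\phi^{-1}(\cM)$ meets some cube of side $1/(12d)$ in a set of positive Lebesgue measure. By \eqref{eq:expand}, $\dim(\cM)\ge d/a$ for every $a>\min(1,\alpha_0)$. This proves the claim, including the case $\gamma=1$, in which $\alpha_0=0$.
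\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
In this proof, $r_m=2^{md}$, $b_m=m^{-2}2^{-m(\beta+d/2)}$ and $\alpha_0=(2\beta-d)/4$.

\emph{Smoothness.} We use the argument of Salem and Zygmund \citep{salem1954}. Let $T_m(t)=\sum_{\xi\in\Lambda_m}2\theta_\xi\cos(2\pi\xi^\top t)$. For each $t$, Hoeffding's inequality gives $\Prob\{|T_m(t)|>u\}\le2\exp\{-u^2/(8r_m)\}$. The Lipschitz constant of $T_m$ is at most $C2^mr_m$, so $\|T_m\|_\infty$ is within a constant of the maximum of $|T_m|$ over a grid of $(2^mr_m)^d$ points. By a union bound and the Borel--Cantelli lemma, almost surely $\|T_m\|_\infty\le C(mr_m)^{1/2}$ for all large $m$. Then $b_m\|T_m\|_{C^\beta}=O(m^{-3/2})$ by \eqref{eq:bernstein}, and $f$ satisfies Assumption~\ref{as:holder}. Theorem~\ref{thm:main} gives $\dim(X)\le d^*(\beta)=\max(d,d/\alpha_0)$.

\emph{A deterministic inequality.} Let $W_m$ be the span of $\{c_\xi,s_\xi:\xi\in\Lambda_m\}$. Let $V_m$ consist of the functions in $W_m$ orthogonal to the first $\lfloor r_m/8\rfloor$ eigenfunctions of $f_0$ (or to all of them, if there are fewer). Let $P_m$ be the orthogonal projection onto $V_m$; it does not depend on $\theta$. The operator with kernel $G$ has norm at most $b_m$ on $W_m$. Applying Lemma~\ref{lem:spectral}(a) to $f_0$, we obtain
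\[\|Av\|_\mu\le C2^{-m(\beta+d/2)}\|v\|_\mu,\qquad v\in V_m.\]
For any $v\in L^2(\mu)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
\sum_j|\lambda_j|\langle v,u_j\rangle^2\le\|v\|_\mu\|Av\|_\mu.
\end{equation}
For almost every $x$ we have $f(x,\cdot)=\sum_j\lambda_ju_j(x)u_j$ in $L^2(\mu)$. For such $x$ and $y$, it follows from \eqref{eq:CS} that
\begin{equation}\label{eq:test}
|\langle f(x,\cdot)-f(y,\cdot),v\rangle|\le\|\phi(x)-\phi(y)\|\,(\|v\|_\mu\|Av\|_\mu)^{1/2}.
\end{equation}
Taking the supremum over unit vectors $v\in V_m$,
\begin{equation}\label{eq:Rm}
R_m(x,y):=\|P_m\{f(x,\cdot)-f(y,\cdot)\}\|_\mu\le C2^{-m(\beta/2+d/4)}\|\phi(x)-\phi(y)\|.
\end{equation}

\emph{$R_m$ is rarely small.} Fix $x,y$ such that some coordinate $t_i$ of $t=x-y$ is at distance at least $2^{-m}$ from the integers. The excluded pairs have measure $2^d/r_m$. We have
\[R_m(x,y)=\Big\|g+\tau b_m\sum_{\xi\in\Lambda_m}\theta_\xi P_mw_\xi\Big\|_\mu,\qquad w_\xi=\{c_\xi(x)-c_\xi(y)\}c_\xi+\{s_\xi(x)-s_\xi(y)\}s_\xi,\]
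where $g$ is deterministic. The $w_\xi$ are orthogonal elements of $W_m$, with $\|w_\xi\|_\mu^2=4-4\cos(2\pi\xi^\top t)\le8$. Summing a geometric series in the $i$th coordinate,
\[\Big|\sum_{\xi\in\Lambda_m}\cos(2\pi\xi^\top t)\Big|\le\frac{2^{m(d-1)}}{|\sin(\pi t_i)|}\le\frac{r_m}2,\]
and so $\sum_\xi\|w_\xi\|_\mu^2\ge2r_m$. Bessel's inequality gives $\sum_\xi\langle w_\xi,v\rangle^2\le8$ for any unit vector $v$, and $V_m$ has codimension at most $r_m/8$ in $W_m$. Hence $\sum_\xi\|P_mw_\xi\|_\mu^2\ge r_m$, and
\[\E R_m^2\ge\tau^2b_m^2r_m/3.\]
As a function of $(\theta_\xi)_{\xi\in\Lambda_m}$, the quantity $R_m$ is Lipschitz in the Euclidean norm, with constant $\sqrt8\,\tau b_m$. The uniform distribution on $[-1,1]^{r_m}$ satisfies the Poincar\'e inequality with constant $4/\pi^2<1$, so $\operatorname{var}(R_m)\le8\tau^2b_m^2$. When $r_m\ge96$ it follows that $\E R_m\ge\tau b_mr_m^{1/2}/2$, and Chebyshev's inequality gives
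\[\Prob\big(R_m\le\tau b_mr_m^{1/2}/4\big)\le128/r_m.\]

\emph{The lower bound $d/\alpha_0$.} Note that $b_mr_m^{1/2}=m^{-2}2^{-m\beta}$. By Fubini's theorem, the set of pairs $(x,y)$ with $R_m(x,y)\le\tau m^{-2}2^{-m\beta}/4$ has expected measure $O(1/r_m)$. By Markov's inequality and the Borel--Cantelli lemma, almost surely its measure is at most $m^2/r_m$ for all large $m$. Fix a realisation of $\theta$ for which this and the smoothness bound hold, and let $X'$ be an independent copy of $X$. By \eqref{eq:Rm},
\[\Prob\big(\|X-X'\|\le cm^{-2}2^{-m\alpha_0}\big)\le m^22^{-md}\quad\text{for all large $m$}.\]
Thus $\E\|X-X'\|^{-s}<\infty$ for every $0<s<d/\alpha_0$. A metric space carrying a non-zero finite measure of finite $s$-energy has Hausdorff dimension at least $s$ \citep[Theorem 4.27]{morters2010}. Every Borel set containing $X$ with positive probability therefore has dimension at least $d/\alpha_0$.

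\emph{The lower bound $d$.} This is needed only if $\alpha_0>1$, in which case $\beta>2$. The frequencies $\xi_i=(2,\ldots,2)^\top+e_i$, $1\le i\le d$, belong to $\Lambda_1$ and are linearly independent. Define a $C^1$ map $F:\cZ\to\R^d$ by
\[F_i(x)=\langle f(x,\cdot),c_{\xi_i}\rangle=\langle f_0(x,\cdot),c_{\xi_i}\rangle+\tau b_1\theta_{\xi_i}c_{\xi_i}(x).\]
Its Jacobian determinant at $x$ is a polynomial in $\theta_{\xi_1},\ldots,\theta_{\xi_d}$, in which the coefficient of $\prod_i\theta_{\xi_i}$ is a non-zero multiple of $\prod_i\sin(2\pi\xi_i^\top x)$. By Fubini's theorem, almost surely the determinant is non-zero for almost every $x$. By the inverse function theorem, $F$ then maps each set of positive Lebesgue measure to a set of Hausdorff dimension $d$. Outside a null set, $F(x)$ is a Lipschitz function of $\phi(x)$, by \eqref{eq:test}. Every Borel set containing $X$ with positive probability therefore has dimension at least $d$.
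\end{proof}

\begin{lemma}\label{lem:distance}
The kernel of Example~\ref{ex:distance} satisfies Assumption~\ref{as:decay} for every $\gamma>1$ and every $\mu$. If $\mu$ is absolutely continuous, then $\dim(X)=2d$.
\end{lemma}

\begin{proof}
Write $\chi(r)=\text{logistic}(a-br)$ and $g(t)=\chi(\|t\|_2)$ for $t\in\R^d$. Let $c_1=-\chi'(0)>0$, and choose $c_2,c_3\in\R$ so that
\[\chi_1(r):=\chi(r)-c_1e^{-r}-(c_2+c_3r^2)e^{-r^2}=O(r^3)\quad\text{as }r\to0.\]
The partial derivatives of order $j$ of $\chi_1(\|t\|_2)$ are $O(\|t\|_2^{3-j})$ near the origin and decay exponentially at infinity. For $j\le d+2$ they are integrable, and integration by parts produces no boundary term at the origin. The Fourier transform of $\chi_1(\|t\|_2)$ is therefore $O(\|\omega\|_2^{-d-2})$. That of $e^{-\|t\|_2}$ is a positive multiple of $(1+\|\omega\|_2^2)^{-(d+1)/2}$, and that of the Gaussian term decays rapidly. So the real, even function $\hat g$ is integrable, and positive outside a ball.

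Let $g_1$ be the inverse Fourier transform of the compactly supported function $\max(-\hat g,0)$, and let $A_1$ be the operator with kernel $g_1(x-y)$. Then $g_1$ is infinitely differentiable and $g+g_1$ is positive-definite, so that $-A\le A_1$. By the min--max principle, and Lemma~\ref{lem:spectral}(a) applied to $A_1$, the negative eigenvalues of $A$ decay faster than any power. Theorem~\ref{thm:main}, with $\beta=1$ and $\gamma\to\infty$, gives $\dim(X)\le2d$.

Conversely, let $\mu$ be absolutely continuous and let the Borel set $\cM$ contain $X$ almost surely. By Lusin's theorem, $\phi$ is continuous on some compact $S\subseteq\phi^{-1}(\cM)$ with $\mu(S)>0$. Replace $S$ by the support of the restriction of $\mu$ to $S$. By continuity, the identity $f(x,y)=[\phi(x),\phi(y)]$ then holds on all of $S\times S$. For $x,y\in S$,
\[\|\phi(x)-\phi(y)\|^2\ge[\phi(x)-\phi(y),\phi(x)-\phi(y)]=2\chi(0)-2\chi(\|x-y\|_2)\ge c|x-y|.\]
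Now \eqref{eq:expand} gives $\dim(\cM)\ge2d$.
\end{proof}

\subsection*{The observed embedding and manifold structure}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
We use \citep[Theorem 5.2]{leirinaldo2015}: if a graph has independent edges with probabilities at most $\rho$, and $n\rho\ge\log n$, then $\|\mathbf A-\E\mathbf A\|_{\rm op}\le C(n\rho)^{1/2}$ with probability at least $1-1/n$, for an absolute constant $C$. Let $\mathbf P=(f(Z_i,Z_j))_{i,j}$. The matrices $\rho\mathbf P$ and $\E\mathbf A$ differ only on the diagonal, by at most $\rho$, so on this event
\begin{equation}\label{eq:noise}
\|\mathbf A-\rho\mathbf P\|_{\rm op}\le C(n\rho)^{1/2}.
\end{equation}
The rest of the argument is deterministic. As $f$ is continuous, we may move the $Z_i$ slightly to make them distinct, keeping $\mathbf A$ fixed, at the cost of increasing the constant in \eqref{eq:noise} by one.

Take $\mu$ to be the empirical distribution of these points. Then $L^2(\mu)$ is identified with $\R^n$, the operator $A$ with $\mathbf P/n$, and each $\Pi=\Pi_\cQ$ with an orthogonal projection matrix. Define $\psi(Z_i)=\rho^{-1/2}\hat X_i$, with $\psi=0$ elsewhere, and put $\sigma=\hat D^{1/2}(n\rho)^{-1/4}\le1$. Since $\mathbf A\hat u_l=\hat\lambda_l\hat u_l$,
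\[\|\Pi^\perp\psi\|_\mu^2=\frac1{n\rho}\sum_{l\le\hat D}|\hat\lambda_l|\,\hat u_l^\top\Pi^\perp\hat u_l=\frac1{n\rho}\sum_{l\le\hat D}|\hat u_l^\top\Pi^\perp\mathbf A\hat u_l|\le\sum_{l\le\hat D}|\hat u_l^\top\Pi^\perp A\hat u_l|+C\sigma^2.\]
The last sum is at most the trace norm of $\Pi^\perp A$, which is at most $\sum_j|\lambda_j|\,\|\Pi^\perp u_j\|_\mu$. Apply Lemma~\ref{lem:spectral}(a,b), with $\gamma=\beta/d+1/2$ and $J$ the set of all indices. For every $h$-partition,
\[\|\Pi^\perp\psi\|_\mu^2\le C(h^{2\alpha_0}+\sigma^2),\qquad\alpha_0=(2\beta-d)/4.\]
The same calculation with the identity in place of $\Pi^\perp$ gives $\|\psi\|_\mu^2\le\sum_j|\lambda_j|+C\sigma^2\le C$. None of the constants depend on $\mu$, $n$, $\rho$ or $\hat D$. Lemma~\ref{lem:cover}, with $\alpha=\min(1,\alpha_0)$, provides a set $E$, and $V=\{i:Z_i\in E\}$ has the stated properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:manifold}]
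(a) Write $\|\cdot\|_{L^2}$ for the norm with respect to Lebesgue measure. We use Campanato's characterisation of H\"older spaces \citep{campanato1964}, in the following form. Let $0<a<k+1$ be a non-integer and let $g$ be continuous on $\cZ$, with $\|g\|_{L^2}\le M$. Suppose that on every set $Q=\{z\in\cZ:|z-x|\le h\}$, with $x\in\cZ$ and $0<h\le1$, the function $g$ is within $L^2(Q)$ distance $Mh^{a+d/2}$ of a polynomial of degree at most $k$. Then $\|g\|_{C^a}\le CM$, where $C$ depends only on $d,k,a$.

Let $e\in\ell^2$ be a finitely supported unit vector, and put $g=\sum_je_j|\lambda_j|^{1/2}u_j$. By hypothesis, Lebesgue measure has a bounded density $\varpi$ with respect to $\mu$, so $\|g\|_{L^2}\le C\|g\|_\mu\le C$. Given $Q$, let $v$ be the residual of the Lebesgue least-squares approximation of $g$ on $Q$ by polynomials of degree at most $k$, extended by zero. Put $w=v\varpi$, so that $\|w\|_\mu\le C\|v\|_{L^2}$. Since $v$ is orthogonal to the Taylor polynomials of $f(\cdot,y)$,
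\[|Aw(y)|=\Big|\int_Qf(z,y)v(z)\,dz\Big|\le Ch^{\beta+d/2}\|v\|_{L^2}\quad\text{for all }y.\]
The inequality \eqref{eq:CS} is valid for any $\mu$, and gives
\[\|v\|_{L^2}^4=\Big(\int gw\,d\mu\Big)^2\le\sum_j|\lambda_j|\langle w,u_j\rangle^2\le\|w\|_\mu\|Aw\|_\mu\le Ch^{\beta+d/2}\|v\|_{L^2}^2.\]
Hence $\|v\|_{L^2}\le Ch^{(2\beta-d)/4+d/2}\le Ch^{a+d/2}$, and $\|g\|_{C^a}\le C$ uniformly in $e$.

The derivatives of $g$, their increments and their Taylor remainders are all linear in $e$. Taking the supremum over $e$ turns the bounds on these quantities into the same bounds, in $\ell^2$ norm, for $\phi$ and its coordinatewise derivatives. Thus $\phi$ is an $\ell^2$-valued map of class $C^a$.

(b) Both sides of $f(x,y)=[\phi(x),\phi(y)]$ are now continuous and $\mu$ has full support, so the identity holds everywhere. If $\phi(x)=\phi(x')$, then $f(x,\cdot)=f(x',\cdot)$, and so $x=x'$. A continuous injection of a compact set into $\ell^2$ is a homeomorphism onto its image.

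(c) Here $(2\beta-d)/4>1$, so $\phi$ is $C^1$ by (a), and $v^\top\nabla_xf(x,y)=[D\phi(x)v,\phi(y)]$. The hypothesis shows that $D\phi(x)$ is injective. Therefore $\mathbf H_x=D\phi(x)^*D\phi(x)$ is continuous and positive-definite. The map $\phi$ is Lipschitz since $\cZ$ is compact and convex. If its inverse were not, there would be convergent sequences $x_m\ne y_m$ with $\|\phi(x_m)-\phi(y_m)\|/|x_m-y_m|\to0$. Distinct limits would contradict (b), and a common limit $x$ would contradict the injectivity of $D\phi(x)$.

It follows that $\phi$ puts Lipschitz paths $(z_t)$ in $\cZ$ in bijection with Lipschitz paths in $\cM$. By the chain rule, the image path has length $\int(\dot z_t^\top\mathbf H_{z_t}\dot z_t)^{1/2}dt$. Every path of finite length has a Lipschitz parametrisation, so taking infima over paths with given end-points proves the equality of geodesic distances.
\end{proof}

\end{document}
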